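# Exact Conditions for Stabilization with Positive Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper determines when a noise-free discrete-time linear system can be stabilized by constant feedback from lower and upper state estimates that remain nonnegative and ordered. Linear observers of arbitrary finite order are allowed. For periodic observers, necessary and sufficient conditions are given for every system. When the system matrix is nonnegative, they reduce to detectability and positive stabilizability by linear state feedback. For time-invariant observers and an unstable system matrix with primitive zero pattern, exactly one more condition is needed: either the input range contains a nonzero nonnegative vector, or a one-sided Hautus test holds. Finally, for nonnegative system matrices, periodic observers with sampled linear feedback succeed whenever any causal output feedback does.

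## I. Introduction

This paper asks which linear systems can be stabilized from output measurements while the state and two estimates satisfy $0\le\underline x\le x\le\overline x$. Ohlin, Rantzer and Tegling [1] introduced this formulation, which avoids the impossibility result of [2]. Their Theorem 1 treats two Luenberger observers, with the lower gain restricted by $\underline LC\ge0$. Such a design exists exactly when $A+BK$ and $A-LC$ can be made nonnegative and Schur with $LC\ge0$. We remove both the sign restriction and the Luenberger form, and identify the obstructions that remain.

For $A\ge0$, periodic observers allow all conditions on $L$ to be replaced by ordinary detectability (Theorem 2). Time-invariant observers meet a further obstruction that no increase in order removes. Theorem 1 describes it exactly when $A$ is unstable and $|A|$ is primitive. Both theorems also cover matrices $A$ with negative entries. Throughout, positivity is required of the state and the estimates, while auxiliary observer states may have either sign.

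Positive observers were studied for compartmental systems in [3], and more general observer structures appear in [4], [5]. Interval observers based on coordinate changes or positive representations enclose the state of general linear systems, and have been used for stabilization [6]–[8]. The additional difficulty here is that the lower estimate, and hence the state, must remain nonnegative in closed loop. With full state information, positivity-preserving gains are found by linear programming [9], and stabilizability under conic constraints has spectral characterizations under a domain condition [10]. Our one-sided Hautus test is of the same type as the tests in [10], but governs the existence of an observer.

Section II fixes notation and states the problem. Section III treats time-invariant observers, and Section IV compares the conditions with those of [1]. Section V treats periodic observers and arbitrary causal feedback. Section VI concludes.

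## II. Preliminaries

### A. Notation

Inequalities, including strict ones, and absolute values are entrywise. The vector of ones is $\mathbf 1$, and $\mathbf 1_{\mathcal R}$ is the indicator vector of an index set $\mathcal R$. A matrix is Schur if its spectral radius $\rho(\cdot)$ is less than one. A nonnegative matrix is primitive if one of its powers is strictly positive. A real rational matrix $\Phi(s)=\sum_{t\ge0}\Phi_ts^t$ in the delay variable $s$ is *stable* if it has no pole in $|s|\le1$.

We use three classical results.

- *Stiemke's alternative.* A subspace of $\mathbb R^n$ contains a strictly positive vector if and only if its orthogonal complement contains no nonzero nonnegative vector.
- *Perron–Frobenius.* If $A\ge0$ is primitive and $\rho=\rho(A)$, there are $v,w>0$ with $Av=\rho v$, $w^\top A=\rho w^\top$, $w^\top v=1$ and $\rho^{-k}A^k\to vw^\top$.
- *Bernstein–Pólya* [11, Thm. 56]. For all large $\nu$, a polynomial that is strictly positive on $[0,1]$ can be written as $\sum_{i=0}^\nu c_is^i(1-s)^{\nu-i}$ with every $c_i>0$.

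### B. Problem setup

Consider
$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. No signs are imposed on $A,B,C$ or $u$ unless stated. Let
$$\mathcal X=\{(\underline x,x,\overline x):0\le\underline x\le x\le\overline x\},\qquad \underline e=x-\underline x,\qquad\overline e=\overline x-x.$$

**Definition 1.** An *observer* is a finite-dimensional system
$$\xi(t+1)=\mathsf A_t\xi(t)+\mathsf B_tu(t)+\mathsf L_ty(t),\qquad(\underline x(t),\overline x(t))=\mathsf C_t\xi(t),$$
initialized by $\xi(0)=\mathsf E(\underline x(0),\overline x(0))$, where $\mathsf C_0\mathsf E=I$. We require that $\underline x(0)=x(0)=\overline x(0)$ implies $\underline x\equiv x\equiv\overline x$ for every input. The observer is *time-invariant* or *periodic* if its matrices are.

**Definition 2.** A *positive design* is an observer together with constant feedback
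$$u=\underline K\,\underline x+\overline K\,\overline x\tag{2}$$
such that the closed loop in $(x,\xi)$ is exponentially stable, and $(\underline x,x,\overline x)$ remains in $\mathcal X$ whenever it starts there.

The designs in [1] are the special case of a *Luenberger pair*, where each estimate obeys $\hat x^+=A\hat x+Bu+L(y-C\hat x)$ with its own gain $\underline L$ or $\overline L$.

**Proposition 1** ([1, Lemma 1 and (8)]). *A Luenberger pair with feedback (2) is a positive design if and only if $A+B(\underline K+\overline K)$, $A-\underline LC$ and $A-\overline LC$ are nonnegative and Schur, and $B\overline K$, $A+B\overline K$ and $B\overline K+\underline LC$ are nonnegative.*

Let $\mathcal I$ be the union of the supports of the nonnegative vectors in the range of $B$. By adding such vectors, fix $b=B\beta\ge0$ with support $\mathcal I$, taking $\beta=0$ if $\mathcal I=\emptyset$. Our results use four conditions.

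- **(K)** There is a $K$ such that $A+BK$ is nonnegative and Schur.
- **(D)** The pair $(A,C)$ is detectable.
- **(P)** The rows of $A$ with index outside $\mathcal I$ are nonnegative.
- **(H)** If $\lambda\ge1$ and $z\in\mathbb R^n$ satisfy $Cz=0$ and $Az\ge\lambda z$, then $z=0$.

Both (K) and the set $\mathcal I$ are determined by linear programs. Condition (P) is automatic when $A\ge0$.

**Lemma 1.** *If a time-invariant or periodic positive design exists, then (K), (D) and (P) hold. Moreover, $B\overline K\ge0$, and the rows of $B\overline K$ outside $\mathcal I$ vanish.*

*Proof.* Let $a\ge0$ be arbitrary. The initial triple $(a,a,a)$ gives $x^+=(A+B(\underline K+\overline K))x$ at all times, which proves (K). The triples $(0,0,a)$ and $(0,a,a)$ give $x(1)=B\overline Ka$ and $x(1)=(A+B\overline K)a$, so both matrices are nonnegative. The columns of $B\overline K$ are therefore supported in $\mathcal I$, and (P) follows. If $Az=\lambda z$ and $Cz=0$ for a complex $z\ne0$, then $(x,\xi)=(\lambda^tz,0)$ solves the closed loop. Hence $|\lambda|<1$, which is (D). ∎

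## III. Time-invariant observers

We use the standard parametrization of unbiased estimators [12]. Choose $L$ with $F=A-LC$ Schur, and a stable $n\times p$ matrix $Q(s)$. Run
$$\zeta^+=A\zeta+Bu+L(y-C\zeta),\qquad\hat x=\zeta+sQ(s)(y-C\zeta),\tag{3}$$
where $\zeta(0)=\hat x(0)$ and the filter $sQ(s)$ is minimally realized and starts at rest. Put $N(s)=sC(I-sF)^{-1}$. For every input, $x(t)-\hat x(t)=\Phi_t(x(0)-\hat x(0))$, where
$$\Phi=(I-sF)^{-1}-QN.$$
We call such a $\Phi$ *attainable*, and associate with it
$$G=I-(I-sA)\Phi=\big(L+(I-sA)Q\big)N.\tag{4}$$
Since $G_{t+1}=A\Phi_t-\Phi_{t+1}$, the estimate satisfies
$$\hat x(t+1)=A\hat x(t)+Bu(t)+G_{t+1}(x(0)-\hat x(0)).\tag{5}$$

The corrections in (5) can be postponed. Replacing $Q$ by $s^kA^kQ-\sum_{t<k}s^tA^tL$ in (4) gives the attainable pair
$$\Phi^{[k]}=\sum_{t<k}s^tA^t+s^kA^k\Phi,\qquad G^{[k]}=s^kA^kG.\tag{6}$$
Let $\Phi^\circ$ and $G^\circ=s^nA^nLN$ be the result for $Q=0$ and $k=n$. Then $G^\circ_t=0$ for $t\le n$. Both $\Phi^\circ_t$ and $G^\circ_t$ are $O(\theta^t)$ for every $\theta>\rho(F)$.

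The next lemma is the main step. It provides dynamic counterparts of the inequalities $A-LC\ge0$ and $LC\ge0$. Steps 2 and 3 follow the idea, used for polynomial modules in [13], [14], of passing from pointwise positivity to positive coefficients through Pólya's theorem.

**Lemma 2.** *Let $A\ge0$ be primitive and not Schur, and assume (D) and (H). Then some attainable $\Phi$ has $\Phi_t\ge0$ and $G_t\ge0$ for all $t$.*

*Proof.* Let $\rho,v,w$ be the Perron data of $A$, and put $r=1/\rho\in(0,1]$. Evaluating (4) at $s=r$ with $Q=0$ gives
$$w^\top LN(r)=w^\top.\tag{7}$$

*Step 1: pointwise positivity.* For $s\in(0,1]$,
$$\ker N(s)=(I-sF)\ker C=(I-sA)\ker C.$$
If $Cz=0$ and $(I-sA)z\ge0$, then (H) applied to $-z$ and $\lambda=1/s$ gives $z=0$. By Stiemke's alternative there is a row $\ell_s$ with $\ell_sN(s)>0$. By (7), we may take $\ell_r=w^\top L$.

Next, $\ker C$ contains no $z>0$, since $-z$ would violate (H) for large $\lambda$. Thus there is a row $\ell_0$ with $\ell_0C\ge0$ and $\ell_0C\ne0$. The resolvent identity gives
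$$s\ell_0C(I-sA)^{-1}=\ell_0\big(I+sC(I-sA)^{-1}L\big)N(s).$$
The left side has nonnegative coefficients. By irreducibility, its $j$th entry has a first nonzero coefficient, at some order $k_j\in\{1,\dots,n\}$. Let $\gamma_0(s)$ be the degree-$n$ Taylor polynomial of the row multiplying $N$ on the right. Then every function $s^{-k_j}(\gamma_0N)_j$ is continuous and positive on $[0,\delta)$, for some $\delta\in(0,r)$.

*Step 2: a polynomial row.* Each constant row $\ell_s$ makes $\ell_sN(\cdot)$ positive on a neighborhood of $s$. Choose these neighborhoods bounded away from $0$ and, for $s\ne r$, not containing $r$. Together with $[0,\delta)$ they cover $[0,1]$. A finite partition of unity gives a continuous row $\tilde\gamma$ with
$$\tilde\gamma N>0\text{ on }(0,1],\qquad\tilde\gamma=\gamma_0\text{ near }0,\qquad\tilde\gamma(r)=w^\top L.$$
Write $\tilde\gamma=\gamma_0+s^nh$ with $h$ continuous. The functions $s^{-k_j}((\gamma_0+s^nh)N)_j$ are continuous and positive on $[0,1]$. Since $k_j\le n$, they stay positive under uniformly small changes of $h$.

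By the Weierstrass theorem, we can therefore replace $h$ by a polynomial with the same value at $r$. Call the resulting polynomial row $\gamma_1$. Since $\chi(s)=\det(I-sF)$ is positive on $[0,1]$, the polynomials
$$f_j=\chi\,s^{-k_j}(\gamma_1N)_j$$
are positive on $[0,1]$.

*Step 3: positive coefficients.* Choose $\theta\in(\rho(F),1)$ so that every $f_j$ is positive on $[0,1/\theta]$. For a common large $\nu$,
$$f_j(s)=\sum_{i=0}^\nu c_{ij}(\theta s)^i(1-\theta s)^{\nu-i},\qquad c_{ij}>0.$$
Define the stable row $\gamma=\alpha\chi\gamma_1/(1-\theta s)^{\nu+1}$, with $\alpha>0$ chosen so that $\gamma(r)=w^\top L$. The $j$th entry of $g=\gamma N$ is
$$\alpha s^{k_j}\sum_{i=0}^\nu c_{ij}\frac{(\theta s)^i}{(1-\theta s)^{i+1}}.$$
Every term has nonnegative coefficients. Using the term $i=0$ and (7), we find $\eta>0$ such that the row $g=\sum_t g_ts^t$ satisfies
$$g_t\ge0\ \ (t\ge0),\qquad g_t\ge\eta\theta^t\mathbf 1^\top\ \ (t\ge n),\qquad g(r)=w^\top.\tag{8}$$

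*Step 4: from one row to the matrix.* The row
$$q(s)=\frac{\gamma(s)-(\rho s)^nw^\top L}{1-\rho s}$$
is stable, because its numerator vanishes at $r$. Hence $\Phi=\Phi^\circ-vqN$ is attainable, with $G=G^\circ+(1-\rho s)vqN$. It follows that $w^\top G=g$ and $w^\top\Phi=(w^\top-g)/(1-\rho s)$. By (8), for all $t\ge0$,
$$w^\top\Phi_t=\rho^t\Big(w^\top-\sum_{i\le t}r^ig_i\Big)=\sum_{i>t}r^{i-t}g_i\ge\eta(r\theta)^n\theta^t\mathbf 1^\top.\tag{9}$$

Put $E_k=\rho^{-k}A^k-vw^\top$. Then $E_kv=0$, so
$$\rho^{-k}A^k\Phi_t=v\,w^\top\Phi_t+E_k\Phi_t^\circ,\qquad\rho^{-k}A^kG_t=v\,g_t+E_kG_t^\circ.$$
The last term in each expression is bounded by a constant times $\|E_k\|\theta^t$, and $G_t^\circ=0$ for $t\le n$. Since $v>0$ and $E_k\to0$, (8) and (9) show that one sufficiently large $k$ makes both expressions nonnegative for all $t$. The postponed pair (6) then has the required signs. ∎

When $\mathcal I\ne\emptyset$, the input can instead compensate for negative corrections. Define
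$$\mathcal R_0=\emptyset,\qquad\mathcal R_{t+1}=\mathcal I\cup\{i:A_{ij}\ne0\text{ for some }j\in\mathcal R_t\}.$$
These sets increase, and equal a fixed set $\mathcal R$ for $t\ge n$. Let $\mathcal U$ be the complement of $\mathcal R$.

**Lemma 3.** *Assume (K), (D) and (P). If $\mathcal U$ is empty or the principal submatrix $A_{\mathcal{UU}}$ is Schur, then a time-invariant positive design exists.*

*Proof.* Since $A_{\mathcal{UR}}=0$, the vectors supported in $\mathcal R$ form an $A$-invariant subspace. The restriction of $(A,C)$ to it is detectable. We can therefore make $F$ Schur with a gain $L$ whose rows in $\mathcal U$ vanish. The rows of $G^\circ=s^nA^nLN$ in $\mathcal U$ then vanish too.

Consequently, for every $t$ and every $i\notin\mathcal R_{t+1}$, row $i$ of $G^\circ_{t+1}$ is zero. For the same $i$, row $i$ of $A$ is nonnegative and vanishes on $\mathcal R_t$. Induction in $\Phi^\circ_{t+1}=A\Phi^\circ_t-G^\circ_{t+1}$ shows that the rows of $\Phi^\circ_t$ outside $\mathcal R_t$ are nonnegative.

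*The estimates.* Fix $\theta\in(\rho(F),1)$ and $\mu\ge1$ such that all entries of $|\Phi_t^\circ|$ are at most $\mu\theta^t$. Let $\hat x_-$ and $\hat x_+$ be copies of (3) with response $\Phi^\circ$, started at $\underline x(0)$ and $\overline x(0)$. With $\sigma(t)=\theta^t\mathbf 1^\top(\overline x(0)-\underline x(0))$, set
$$\underline x(t)=\hat x_-(t)-\mu\sigma(t)\mathbf 1_{\mathcal R_t},\qquad\overline x(t)=\hat x_+(t)+2\mu\sigma(t)\mathbf 1\qquad(t\ge1).$$
The added margins, taken as zero at $t=0$, are geometric from time $n$ on. They are thus outputs of a stable autonomous time-invariant system with initial state proportional to $\sigma(0)$. This defines a time-invariant observer.

For an initial triple in $\mathcal X$,
$$\underline e(t)=\Phi^\circ_t\underline e(0)+\mu\sigma(t)\mathbf 1_{\mathcal R_t}\ge0,$$
and $\overline e(t)\ge\mu\sigma(t)\mathbf 1$ for $t\ge1$. In particular, $\mathbf 1^\top(\overline x(t)-\underline x(t))\ge\sigma(t)$ for all $t$.

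*The feedback.* By (P), $A+\kappa_0b\mathbf 1^\top\ge0$ for large $\kappa_0$. Replace the gain $K$ in (K) by $(1-\varepsilon)K+\varepsilon\kappa_0\beta\mathbf 1^\top$, with $\varepsilon>0$ small. Then $A_K=A+BK$ is still nonnegative and Schur, and $(A_K)_{ij}>0$ whenever $i\notin\mathcal I$ and $A_{ij}\ne0$. By induction, the vector
$$b_t=\sum_{i=0}^{\min(t,n-1)}A_K^ib$$
is positive on $\mathcal R_{t+1}$.

Use $u=K\underline x+\kappa\beta\mathbf 1^\top(\overline x-\underline x)$ with $\kappa\ge0$, which has the form (2). Then
$$\underline x(t+1)\ge A_K\underline x(t)+\kappa\sigma(t)b+d(t),$$
where
$$d(t)=A\underline e(t)-\underline e(t+1)=G^\circ_{t+1}\underline e(0)+\mu\sigma(t)A\mathbf 1_{\mathcal R_t}-\mu\sigma(t+1)\mathbf 1_{\mathcal R_{t+1}}.$$
The vector $d(t)$ is supported in $\mathcal R_{t+1}$ and bounded by a constant times $\sigma(t)$. As $b_t$ takes finitely many values, $d(t)\ge-c\sigma(t)b_t$ for some $c\ge0$ independent of $t$, $\kappa$ and the initial triple. Since $\sigma$ is nonincreasing, the substitution $j=k-i$ gives
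$$\sum_{k<t}\sigma(k)A_K^{t-1-k}b_k\le n\sum_{j<t}\sigma(j)A_K^{t-1-j}b.$$
Thus $\kappa=nc$ yields $\underline x(t)\ge A_K^t\underline x(0)\ge0$.

Finally, the two errors $x-\zeta$, the filter states and the margin states form an autonomous stable system. It enters additively in $x^+=A_Kx+\cdots$, so the closed loop is Schur. ∎

### A. Closing the loop

For unstable systems with a primitive pattern, these two constructions cover every case in which a time-invariant design exists.

**Theorem 1.** *Let $|A|$ be primitive and $A$ not Schur. The following statements are equivalent:*

*(i) Conditions (K), (D) and (P) hold, and either $\mathcal I\neq\emptyset$ or (H) holds.*

*(ii) System (1) has a time-invariant positive design, of some finite order.*

*Proof.* (i)⟹(ii): If $\mathcal I\ne\emptyset$, irreducibility gives $\mathcal U=\emptyset$, and Lemma 3 applies. Otherwise $A\ge0$ by (P), and (H) holds. Generate both estimates by the estimator of Lemma 2, and let $u=K\underline x$. Then $\underline e(t)=\Phi_t\underline e(0)\ge0$ and $\overline e(t)=\Phi_t\overline e(0)\ge0$. By (5) and induction,
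$$\underline x(t+1)=(A+BK)\underline x(t)+G_{t+1}\underline e(0)\ge0.$$
Stability follows from the same triangular structure as in Lemma 3.

(ii)⟹(i): Lemma 1 gives (K), (D) and (P). Suppose $\mathcal I=\emptyset$. Then $A\ge0$ and $B\overline K=0$, and we derive (H) from these two facts.

Let $a\ge0$. Along the trajectory from the triple $(0,0,a)$, the equality $x(t)=0$ forces $\underline x(t)=0$, and hence $x(t+1)=0$. So $x\equiv\underline x\equiv0$. Subtracting this trajectory from the one starting at $(0,a,a)$ shows that
$$(x(0),\xi(0))=(a,0)\quad\Longrightarrow\quad0\le\underline x(t)\le x(t)\ \text{ for all }t.\tag{10}$$

Let $\Gamma$ be the closed-loop matrix. If $Cz=0$, then $\Gamma(z,0)=(Az,0)$. Suppose also that $a=Az-\lambda z\ge0$ for some $\lambda\ge1$. As $\Gamma$ is Schur,
$$\sum_{t\ge0}\lambda^{-t-1}\Gamma^t(a,0)=(\lambda I-\Gamma)^{-1}(a,0)=-(z,0).\tag{11}$$
The lower estimate is a fixed linear function of $\xi$. Hence $\sum_t\lambda^{-t-1}\underline x(t)=0$ along the trajectory in (10). All terms are nonnegative, so $\underline x\equiv0$ and $Bu\equiv0$. Thus $A^ta=x(t)\to0$. But $w^\top A^ta=\rho^tw^\top a$ with $w>0$ and $\rho\ge1$, so $a=0$. Now (11) gives $z=0$. ∎

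**Corollary 1.** *Let $A\ge0$ be primitive and not Schur. A time-invariant positive design with $\overline K=0$ exists if and only if (K), (D) and (H) hold.*

*Proof.* The construction from Lemma 2 has $\overline K=0$ and does not need $\mathcal I=\emptyset$. The derivation of (H) used $\mathcal I=\emptyset$ only to obtain $A\ge0$ and $B\overline K=0$. ∎

In this construction the lower estimate does not depend on $\overline x(0)$. Starting it at zero therefore requires no prior bound on the state.

**Corollary 2.** *Let each column of $B$ be nonnegative or nonpositive, and let $A$ be arbitrary. A time-invariant positive design exists if and only if (K), (D) and (P) hold.*

*Proof.* The rows of $B$ outside $\mathcal I$ vanish. Thus $A+BK$ is block triangular with diagonal block $A_{\mathcal{UU}}$, which is Schur under (K). Apply Lemmas 1 and 3. ∎

## IV. Comparison of conditions

To measure what is gained from higher order, we first remove the restriction $\underline LC\ge0$ from [1, Thm. 1] within its own observer class.

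**Proposition 2.** *A positive design with a Luenberger pair exists if and only if (K) holds and there is an $L$ such that $A-LC$ is nonnegative and Schur and the rows of $LC$ outside $\mathcal I$ are nonnegative.*

*Proof.* Necessity follows from Proposition 1 with $L=\underline L$, since the rows of $B\overline K$ outside $\mathcal I$ vanish. Conversely, take $\underline L=\overline L=L$, $\overline K=\kappa\beta\mathbf 1^\top$ and $\underline K=K-\overline K$. For large $\kappa$ we have $B\overline K+LC\ge0$. Adding $A-LC\ge0$ gives $A+B\overline K\ge0$, so Proposition 1 applies. ∎

**Remark 1.** With the usual substitution $Z=DL$, where $D$ is diagonal with positive diagonal [2], the condition on $L$ is a linear program. It asks that $DA-ZC\ge0$, that $\mathbf 1^\top(DA-ZC)<\mathbf 1^\top D$, and that the rows of $ZC$ outside $\mathcal I$ be nonnegative.

Each alternative in Theorem 1 covers systems that fail even this relaxed condition.

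**Example 1.** Consider the observable pair
$$A=\begin{bmatrix}1/4&1\\1/4&2\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix}.$$
Every $A-LC$ has the diagonal entry $2$, so it cannot be both nonnegative and Schur. No Luenberger pair works, whatever $B$ is. Condition (H) fails for $z=(0,1)^\top$ and $\lambda=1$.

For $B=(0,1)^\top$, the gain $K=-(1/4,\ 2)$ verifies (K), and $\mathcal I=\{2\}$. A time-invariant design exists by Theorem 1. By Corollary 1, it must use the upper estimate.

For $B=(1,-1)^\top$, the gain $K=(1/4,\ 2)$ verifies (K), but $\mathcal I=\emptyset$. No time-invariant design of any order exists.

**Example 2.** For $\omega\in\{0,1\}$, let
$$A=\begin{bmatrix}0&1\\3&\omega\end{bmatrix},\qquad B=\begin{bmatrix}1\\-6\end{bmatrix},\qquad C=\begin{bmatrix}1&1\end{bmatrix}.$$
The system is observable, $\mathcal I=\emptyset$, and $K=(1/2,\ \omega/6)$ verifies (K). Condition (H) holds because $(A-\lambda I)(1,-1)^\top=(-1-\lambda,\ 3-\omega+\lambda)^\top$ has entries of both signs.

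For $\omega=1$, Theorem 1 gives a time-invariant design. No Luenberger pair works, since $A-LC\ge0$ forces $A-LC\ge\left[\begin{smallmatrix}0&1\\2&0\end{smallmatrix}\right]$.

For $\omega=0$, the matrix $A$ is irreducible but not primitive, and no time-invariant design exists. Suppose one did. The proof of (10) does not use primitivity, so write $\underline x(t)=D_ta$ along those trajectories. Since $A$ is not Schur, there is a first $t\ge1$ with $D_t\ne0$. Then $x(t)=A^ta$, so $0\le D_t\le A^t$. For $z\in\ker C$ we have $D_tz=D_{t-1}Az=0$, so each row of $D_t$ has two equal entries. Each row of $A^t$ contains a zero, which forces $D_t=0$, a contradiction. Thus primitivity cannot be weakened to irreducibility in Theorem 1.

## V. Periodic observers

A periodic observer can collect several measurements before making one correction. Under detectability alone, this correction can be nonnegative while leaving a small nonnegative error.

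**Lemma 4.** *Let $A\ge0$ and let $(A,C)$ be detectable. For all sufficiently large $\tau$, there are a Schur matrix $W$ and matrices $M_0,\dots,M_{\tau-1}$ such that*
$$0\le W\le A^\tau,\qquad A^\tau-W=\sum_{t<\tau}M_tCA^t.$$

*Proof.* Let $P$ be the orthogonal projection onto the unobservable subspace. Detectability gives $A^\tau P\to0$.

Call an index set $J$ *visible* if no nonzero nonnegative row $h$ supported in $J$ has $hP=0$. By compactness, and because there are finitely many index sets, there is a constant $c$ such that $\|h\|\le c\|hP\|$ for all nonnegative rows $h$ with visible support.

For each row $a$ of $A^\tau$, let $h$ minimize $h\mathbf 1$ over the nonempty compact set $\{h:0\le h\le a,\ hP=aP\}$. The support of $h$ is visible. Otherwise, subtracting a small multiple of a nonnegative row annihilated by $P$ would lower the cost. Hence $\|h\|\le c\|aP\|$.

The matrix $W$ formed by these rows satisfies $0\le W\le A^\tau$ and $(A^\tau-W)P=0$, and it tends to zero as $\tau\to\infty$. For $\tau\ge n$, every row annihilated by $P$ is a combination of the rows of $C,CA,\dots,CA^{\tau-1}$. This gives the matrices $M_t$. ∎

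**Theorem 2.** *For arbitrary $A,B,C$, the following statements are equivalent:*

*(i) Conditions (K), (D) and (P) hold.*

*(ii) System (1) has a positive design with a periodic observer.*

*If $A\ge0$, the design can be chosen with $\overline K=0$ and with $\underline x$ independent of $\overline x(0)$.*

*Proof.* (ii)⟹(i) is Lemma 1.

(i)⟹(ii): Split $A=A_+-A_-$ into positive and negative parts, as is customary for interval observers [7], [8]. Let
$$\begin{aligned}\underline x^+&=A\underline x-A_-(\overline x-\underline x)+Bu+\underline\jmath,\\ \overline x^+&=A\overline x+A_-(\overline x-\underline x)+Bu-\overline\jmath.\end{aligned}$$
With $e=(\underline e,\overline e)$ and $\jmath=(\underline\jmath,\overline\jmath)$, we have $e^+=\mathbf Ae-\jmath$, and the signal $\mathbf Ce=(y-C\underline x,\ \overline x-\underline x)$ is known. Here
$$\mathbf A=\begin{bmatrix}A_+&A_-\\A_-&A_+\end{bmatrix}\ge0,\qquad\mathbf C=\begin{bmatrix}C&0\\I&I\end{bmatrix}.$$
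An eigenvector of $\mathbf A$ in $\ker\mathbf C$, with eigenvalue $\lambda$, has the form $(z,-z)$ with $Cz=0$ and $Az=\lambda z$. So $(\mathbf A,\mathbf C)$ is detectable, and Lemma 4 provides $\tau$, $W$ and $M_t$.

Let $\jmath=0$ except at the last step of each period, where
$$\jmath(k\tau+\tau-1)=\sum_{t<\tau}M_t\mathbf Ce(k\tau+t).$$
The sum is formed in an accumulator that starts at zero and is reset at the end of each period. This is a periodic observer. For an initial triple in $\mathcal X$, induction gives
$$e(k\tau+t)=\mathbf A^tW^ke(0)\ge0\quad(0\le t<\tau),\qquad\jmath(k\tau+\tau-1)=(\mathbf A^\tau-W)e(k\tau)\ge0.$$

By (P), choose $\kappa$ with $\kappa b\mathbf 1^\top\ge A_-$, and set $u=K\underline x+\kappa\beta\mathbf 1^\top(\overline x-\underline x)$. Then
$$\underline x^+=(A+BK)\underline x+(\kappa b\mathbf 1^\top-A_-)(\overline x-\underline x)+\underline\jmath\ge0.$$

From any closed-loop state, the accumulator is reset within one period, after which $e$ decays exponentially. Since $x^+$ equals $(A+BK)x$ plus a linear function of $e$, the closed loop is exponentially stable.

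If $A\ge0$, take $\kappa=0$ and apply Lemma 4 to $(A,C)$ itself. Correct each estimate separately, using $C\underline e=y-C\underline x$ and $C\overline e=C\overline x-y$. The same argument applies. ∎

For the second system in Example 1, one may take $\tau=2$, $W=0$, $M_0=-(1/4,\ 1/2)^\top$ and $M_1=(9/4,\ 17/4)^\top$. Period two thus succeeds where every time-invariant observer fails.

### A. Arbitrary feedback laws

For $A\ge0$, replacing the constant gain by a generalized hold [15] reaches the limit of causal output feedback.

**Theorem 3.** *Let $A\ge0$. The following statements are equivalent:*

*(i) Condition (D) holds, and from each standard basis vector some input sequence gives $x(t)\ge0$ for all $t$ and $x(t)\to0$.*

*(ii) Some law $u(t)=\pi_t(y(0),\dots,y(t))$, with arbitrary maps $\pi_t$, gives $x(t)\ge0$ for all $t$ and $x(t)\to0$ from every $x(0)\in[0,1]^n$.*

*(iii) There are a $\tau$-periodic observer and a feedback $u(k\tau+t)=K_t\underline x(k\tau)$, $0\le t<\tau$, such that the closed loop is exponentially stable and triples starting in $\mathcal X$ remain there.*

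*Proof.* (iii)⟹(ii): Initialize $\underline x(0)=0$ and $\overline x(0)=\mathbf 1$.

(ii)⟹(i): The basis vectors lie in $[0,1]^n$, so the required inputs exist. For small $z$ in the unobservable subspace, the initial states $\frac12\mathbf 1$ and $\frac12\mathbf 1+z$ produce identical outputs and inputs, by induction. The difference $A^tz$ of the two trajectories tends to zero, which gives (D).

(i)⟹(iii): Collect the $n$ trajectories and their inputs as the columns of $X_t$ and $K_t$. Then $X_0=I$, $X_{t+1}=AX_t+BK_t\ge0$ and $X_t\to0$. Choose $\tau$ so large that $X_\tau$ is Schur and Lemma 4 applies. Use the separately corrected estimates from the proof of Theorem 2. Their errors do not depend on the input, so they are nonnegative and decay exponentially. Moreover,
$$\underline x(k\tau+t)=X_t\underline x(k\tau)\quad(0\le t<\tau),\qquad\underline x((k+1)\tau)=X_\tau\underline x(k\tau)+(A^\tau-W)\underline e(k\tau).$$
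These relations give $\underline x\ge0$ and exponential stability. ∎

**Example 3.** The hold enlarges the class of systems further. Let
$$A=\begin{bmatrix}2&0&0\\0&0&4\\1&0&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\\0\end{bmatrix},\qquad C=I.$$
Here $A+BK\ge0$ forces $K\ge0$, so (K) fails. However, the inputs $0,-4,0,0$ steer $(1,0,0)$ through $(2,0,1)$, $(0,0,2)$ and $(0,8,0)$ to zero. The other two basis vectors reach zero without input, so Theorem 3 applies.

## VI. Conclusion

The sign conditions on $A-LC$ and $LC$ in [1] can be removed by leaving the Luenberger form. With periodic observers and constant feedback, (K), (D) and (P) are necessary and sufficient for every system. With time-invariant observers, unstable $A$ and primitive $|A|$, the exact additional condition is that $\mathcal I\ne\emptyset$ or (H) holds.

Three questions remain open here. For patterns that are not primitive, the time-invariant problem is settled only in the cases covered by Lemma 3 and Corollary 2. Lemma 2 gives no bound on the observer order. Finally, all results concern the noise-free system, and we have not extended the stochastic result of [1].
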